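# Adaptive sketches for convex classes: Least squares at the cost of its degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression can be sketched down to its statistical dimension without loss of accuracy. We show that this principle extends to least squares over every compact convex class. The class is accessed only by maximizing linear functionals over it; for a kernel class, one such call is one row of the sketched kernel matrix. We construct a data-dependent sketch that computes the least-squares estimate with $O((1+\mathrm{df})\log(eD/\tau))$ calls in expectation. Here $\mathrm{df}$ is Stein's degrees of freedom at the true regression function, $D$ is the diameter of the class, and $\tau$ is a tolerance. There is no condition on the design and no dependence on the ambient dimension. For classes with metric entropy $\varepsilon^{-\alpha}$, $\alpha<2$, the logarithm disappears. Among methods that output convex combinations of the functions found, the bound is optimal up to a constant in the worst case. At high accuracy, it is optimal up to a logarithm on every polytope and at every regression function.

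## 1 Introduction

In non-parametric regression, one observes responses at design points $x_1,\dots,x_n$ and wishes to recover the function that generated them. We work with the model
$$Y_i=f^*(x_i)+\sigma w_i,\qquad i=1,\dots,n, \tag{1}$$
where the $w_i$ are independent standard Gaussian variables and $f^*$ lies in a convex class $\mathcal F$. Balls in reproducing kernel Hilbert spaces, convex hulls of dictionaries, and shape-constrained classes are all of this form. The natural estimator is least squares over $\mathcal F$, and its statistical behavior is well understood [3, 6].

Much less is known about how the cost of computing this estimator relates to its statistical complexity. For kernel classes, Yang, Pilanci and Wainwright [28] gave a striking answer. It suffices to access the kernel matrix $K$ through a sketch $SK$, whose number of rows is proportional to the statistical dimension of the problem. They suggested that similar savings should be available in other statistical computations. Their argument rests on the eigendecomposition of $K$, however, and a general convex class has no such structure.

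Our starting point is that the sketch itself does have a general analog. Up to scaling, the $i$th row of $SK$ is the function in the unit ball that correlates best with the $i$th row of $S$. A best-correlated function exists in any compact convex class, and finding one is the basic step of greedy and conditional gradient methods. We therefore ask how many such calls are needed to compute the least-squares estimate.

Two general answers are classical. The Frank–Wolfe method reaches error $\varepsilon$ with $O(D^2/\varepsilon^2)$ calls [8, 12], and cutting-plane methods use $O(n)$ calls per bit of accuracy [4, 15]. Neither reflects the statistical complexity. For bounded monotone functions they give $n^{2/3}$ and $n\log n$ calls at statistical accuracy. The estimator itself has only $O(n^{1/3})$ degrees of freedom, and $O(\log n)$ when $f^*$ is constant.

We prove that the degrees of freedom always suffice, up to one logarithm. A single procedure achieves this for every class, design and regression function, knowing only the noise level and a bound on the diameter. It is a center-of-gravity method in which volume is replaced by a tilted Gaussian measure. The main new ingredient is an inequality that bounds the variance lost by this measure in terms of the degrees of freedom of least squares.

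Section 2 sets up the problem and the complexity measures. Section 3 states the upper and lower bounds and compares them with earlier work. The upper bounds are proved in Section 4, and Section 5 discusses what remains open. The appendices treat the computation of the sketch and prove the lower bounds.

## 2 Problem formulation and background

Throughout, $z$ is a standard Gaussian vector in $\mathbb R^n$, independent of everything else. The symbols $c,c'$ denote universal constants whose values may change.

### 2.1 Regression over convex classes

We identify $f$ with the vector $\theta=n^{-1/2}(f(x_1),\dots,f(x_n))$, so that the Euclidean norm $\|\cdot\|$ is the empirical $L^2$ norm. The class becomes a set $\Theta\subset\mathbb R^n$, assumed compact and convex with diameter at most $D$. With $y=Y/\sqrt n$, the model (1) reads
$$y=\theta^*+\sigma_n w,\qquad \theta^*\in\Theta,\qquad \sigma_n:=\sigma/\sqrt n. \tag{2}$$
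We assume $\sigma_n\le D$, which can be arranged by enlarging $D$.

For a compact convex set $P$, let $\Pi_P$ be the projection onto $P$, and define
$$h_P(u):=\max_{\theta\in P}\langle u,\theta\rangle,\qquad M_P(x):=\max_{\theta\in P}\Big\{\langle x,\theta\rangle-\tfrac12\|\theta\|^2\Big\}.$$
The function $M_P$ is convex, with gradient $\Pi_P$. The least-squares estimate is $\theta^\dagger:=\Pi_\Theta(y)$.

### 2.2 Least squares and its sketched form

The class is available only through an oracle that returns
$$g(u)\in\arg\max_{\theta\in\Theta}\langle u,\theta\rangle .$$
A *sketch of dimension $m$* is a list of rows $u_1,\dots,u_m\in\mathbb R^n$, each of which may depend on $y$ and on the earlier answers. The *sketched estimate* is
$$\widehat\theta:=\arg\min\big\{\|y-\theta\|:\ \theta\in\mathrm{conv}\{g(u_1),\dots,g(u_m)\}\big\}. \tag{3}$$
This is a quadratic program in $m$ variables. Its solution is a convex combination of members of $\mathcal F$, so it lies in $\mathcal F$ and can be evaluated off the design. We assume that all selections are measurable.

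Unlike in the kernel case, the rows must depend on the data. If $\Theta=\mathrm{conv}\{e_1,\dots,e_n\}$ and $\theta^*$ is a random vertex, then $m$ rows chosen without looking at $y$ find $\theta^*$ with probability at most $m/n$.

### 2.3 Complexity measures and statistical guarantees

The *degrees of freedom* of least squares at mean $x$ and noise level $s$ are [25]
$$\mathrm{df}(x,s):=\mathbb E\,(\mathrm{div}\,\Pi_\Theta)(x+sz)=\frac1s\,\mathbb E\langle z,\Pi_\Theta(x+sz)\rangle\ \ge 0 .$$
We write $\mathrm{df}_n:=\mathrm{df}(\theta^*,\sigma_n)$. The optimality condition $\|\theta^\dagger-\theta^*\|^2\le\sigma_n\langle w,\theta^\dagger-\theta^*\rangle$ gives the risk bound
$$\mathbb E\|\theta^\dagger-\theta^*\|^2\le \frac{\sigma^2\,\mathrm{df}_n}{n}. \tag{4}$$

We also use the averaged quantities
$$G(x,s):=\mathbb E M_\Theta(x+sz)-M_\Theta(x)=\int_0^s r\,\mathrm{df}(x,r)\,dr,\qquad \Delta(x,s):=\frac{G(x,s)}{s^2}. \tag{5}$$
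Thus $2\Delta(x,s)$ is a weighted average of the degrees of freedom over noise levels below $s$.

Two familiar quantities bound $\mathrm{df}_n$ from above (see Lemma 4). The first is the *conic statistical dimension* $\mathrm{sdim}(\theta^*)$, where $\mathrm{sdim}(\theta):=\mathbb E\|\Pi_Tz\|^2$ and $T$ is the tangent cone of $\Theta$ at $\theta$ [2]. The second comes from the local Gaussian width
$$W(\delta):=\mathbb E\max\big\{\langle z,\theta-\theta^*\rangle:\ \theta\in\Theta,\ \|\theta-\theta^*\|\le\delta\big\}.$$
Call $\delta_n\ge\sigma_n$ a *critical radius* if $\sigma_nW(\delta_n)\le\delta_n^2$. The associated statistical dimension $d_n:=n\delta_n^2/\sigma^2$ satisfies $\mathrm{df}_n\le 4d_n$.

**Example 1 (Kernel classes).** For the unit ball of a kernel class, $\Theta$ is the image of the Euclidean unit ball under $K^{1/2}$, where $K$ is the normalized kernel matrix. The oracle is $g(u)=Ku/\sqrt{u^TKu}$, so $m$ calls amount to forming $SK$ for a matrix $S$ with $m$ rows. For the regular kernels of [28], one may take $\delta_n$ and $d_n$ of the same order as the quantities defined there.

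**Example 2 (Polytopes and the Lasso).** Let $\Theta$ be a polytope, and let $F$ be the face whose relative interior contains $\theta^\dagger$. On the set of $y$ leading to a given $F$, the map $\Pi_\Theta$ agrees with the projection onto the affine hull $\mathrm{aff}\,F$. Hence, as in [19],
$$\mathrm{df}_n=\mathbb E[\dim F]. \tag{6}$$
For the Lasso class $\{X\beta:\|\beta\|_1\le R\}$, one call costs one product with $X^T$. Almost surely, $\theta^\dagger$ lies in no span of fewer than $\dim F$ columns. So $\mathrm{df}_n\le\mathbb E\|\beta^\dagger\|_0$ for any Lasso solution $\beta^\dagger$.

**Example 3 (Monotone functions).** For monotone functions with values in $[0,1]$ on a partially ordered design, one call is one minimum cut. On a totally ordered design, the metric entropy is $O(1/\varepsilon)$. If in addition $f^*$ has $k$ constant pieces, then $\mathrm{sdim}(\theta^*)\le k\log(en/k)$ [3].

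## 3 Main results and their consequences

We first describe the sketch and give a deterministic guarantee for it. We then specialize to the regression model and show in what sense the result cannot be improved.

### 3.1 A general guarantee for Gibbs sketches

Given a nonempty compact convex set $P\subseteq\Theta$ and a temperature $s>0$, let $\nu_{P,s}$ be the log-concave distribution of $(u,t)\in\mathbb R^n\times\mathbb R$ with density proportional to
$$\exp\Big(-\frac{t+\frac12\|u-y\|^2}{s^2}\Big)\,\mathbf 1\{t\ge h_P(u)\}. \tag{7}$$
A point $(\widehat u,\widehat t\,)$ is a *center* of $\nu_{P,s}$ if, for every linear functional $\ell$,
$$|\ell(\widehat u,\widehat t\,)-\mathbb E\ell|\le\tfrac1{10}\sqrt{\mathrm{Var}\,\ell}.$$
The mean is a center. Appendix A shows that a center can also be found by sampling in at most $m$ dimensions, with no oracle calls.

The *Gibbs sketch* with tolerance $\tau\in(0,D]$ is built as follows.

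1. Compute $g_0=g(y)$ and $g_1=g(y-g_0)$. Set $P=\{g_1\}$ and $s=2^L\tau$, where $L=\lceil\log_2(D/\tau)\rceil$.
2. Take a center $(\widehat u,\widehat t\,)$ of $\nu_{P,s}$, and compute $g=g(\widehat u)$.
3. If $\langle\widehat u,g\rangle\ge\widehat t$, replace $P$ by $\mathrm{conv}(P\cup\{g\})$ and return to step 2. We call this a *growth step*.
4. Otherwise, stop if $s=\tau$. If $s>\tau$, halve $s$ and return to step 2. In both cases we call this a *cooling step*.

**Theorem 1 (Deterministic upper bound).** *For every compact convex $\Theta$ of diameter at most $D$ and every $y\in\mathbb R^n$, the Gibbs sketch stops after*
$$m\le c\,\Big\{\log\frac{eD}{\tau}+\int_\tau^\infty\Delta(y,s)\,\frac{ds}{s}\Big\} \tag{8}$$
*calls. The sketched estimate (3) satisfies*
$$\|\widehat\theta-\theta^\dagger\|^2\le 8\tau^2\big\{1+49\,\Delta(y,14\tau)\big\}. \tag{9}$$

In words, each halving of the tolerance costs about as many calls as there are degrees of freedom at that scale. Bounding $\Delta$ by the tangent cone gives a statement that involves no noise model.

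**Corollary 1.** *For every $y$, we have*
$$m\le c\,\big(1+\mathrm{sdim}(\theta^\dagger)\big)\log\frac{eD}{\tau}\qquad\text{and}\qquad\|\widehat\theta-\theta^\dagger\|^2\le c\,\tau^2\big(1+\mathrm{sdim}(\theta^\dagger)\big).$$

**Proof intuition.** The row $\widehat u$ is a guess at the least-squares residual. The distribution (7) is a Gaussian around $y$, tilted toward vectors that correlate poorly with all functions found so far. A growth step removes at least a quarter of its mass, and a cooling step certifies that $P$ is nearly optimal at the current temperature. The classical analysis measures mass by volume, and so pays $n$ steps each time the scale is halved. We measure it relative to the Gaussian. The price of a halving is then governed by the variance deficit $n-\mathrm{tr}\,\mathrm{Cov}(u)/s^2$, which we bound by the degrees of freedom.

### 3.2 Consequences for regression

The integral in (8) runs over all scales, and for an arbitrary $y$ the coarse scales can dominate. Under the regression model, no scale costs more on average than the true noise level.

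**Theorem 2 (Degrees of freedom bound the sketch dimension).** *Under the model (2), run the Gibbs sketch with $\tau=\rho\sigma_n$ for some $\rho\in(0,1]$. Then*
$$\mathbb E\|\widehat\theta-\theta^\dagger\|^2\le c\,\rho^2\,\frac{\sigma^2(1+\mathrm{df}_n)}{n}$$
*and*
$$\mathbb E[m]\le c\,\Big\{\log\frac{eD}{\tau}+\mathrm{df}_n\log\frac1\rho+\int_{\sigma_n}^\infty\mathrm{df}(\theta^*,s)\frac{ds}{s}\Big\}\le c'\,(1+\mathrm{df}_n)\log\frac{eD}{\tau}.$$

With $\rho=1$, the optimization error is of the order of the risk bound (4), plus $\sigma^2/n$. Each further bit of accuracy adds $O(1+\mathrm{df}_n)$ to the bound on the expected number of calls.

**Corollary 2.** *Run the Gibbs sketch with $\tau=\sigma_n$.*

*(a) For any critical radius $\delta_n$, we have $\mathbb E\|\widehat\theta-\theta^*\|^2\le c\,\delta_n^2$ and $\mathbb E[m]\le c\,d_n\log(eD/\sigma_n)$.*

*(b) Suppose that $D=1$, and that the $\varepsilon$-metric entropy of $\Theta$ is at most $A\varepsilon^{-\alpha}$ for all $\varepsilon>0$, with $\alpha\in(0,2)$. Then, for a constant $C$ depending only on $(A,\alpha)$,*
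$$\mathbb E\|\widehat\theta-\theta^*\|^2\le C\Big(\frac{\sigma^2}{n}\Big)^{\frac{2}{2+\alpha}}\qquad\text{and}\qquad\mathbb E[m]\le C\Big(\frac{n}{\sigma^2}\Big)^{\frac{\alpha}{2+\alpha}}.$$

*(c) For arbitrary $y\in\mathbb R^n$ and $\theta^*\in\Theta$, set $R:=\|\theta^\dagger-\theta^*\|^2/\sigma_n^2$. Then*
$$\|\widehat\theta-\theta^*\|^2\le c\,\sigma_n^2(1+\mathrm{df}_n+R)\qquad\text{and}\qquad m\le c\,\Big\{(1+\mathrm{df}_n)\log\frac{eD}{\sigma_n}+R\Big\}.$$

The risk in part (b) is the minimax rate whenever the entropy bound is sharp [27]. Part (c) shows that Gaussian noise is not essential: any bound on the error of least squares yields bounds on both the error and the dimension of the sketch.

For the three examples we obtain the following.

- For the first-order Sobolev kernel, $\alpha=1$ and $O(n^{1/3})$ rows suffice, as in [28]. The same count now holds for every convex class with this entropy.
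- The Lasso is solved with $O((1+\mathbb E\|\beta^\dagger\|_0)\log(eD/\tau))$ products with $X^T$. This holds for every design matrix, with no restricted eigenvalue condition.
- Monotone regression takes $O(n^{1/3})$ calls. The same procedure takes $O(k\log^2 n)$ calls when $f^*$ has $k$ pieces.

### 3.3 Lower bounds

Our first lower bound holds instance by instance. It applies even to procedures that know $\Theta$ and $\theta^*$ in advance.

**Theorem 3 (Optimality on every polytope).** *Let $\Theta$ be a polytope with $N\ge2$ vertices, with an oracle that returns vertices, and let $\theta^*\in\Theta$. Suppose that a procedure outputs an affine combination of its oracle answers that is almost surely within $\sigma_nN^{-5}$ of $\theta^\dagger$. Then*
$$\mathbb E[m]\ge\tfrac14(1+\mathrm{df}_n).$$
*The Gibbs sketch meets this accuracy requirement with $\mathbb E[m]\le c\,(1+\mathrm{df}_n)\log(ND/\sigma_n)$.*

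The second lower bound concerns statistical accuracy only. Here the procedure may be randomized, and it knows $\Theta$ only through the oracle.

**Theorem 4 (Worst-case lower bounds).**

*(a) Let $k\ge2$ be even and $n\ge4k\log k$. Consider any procedure that makes at most $k/2$ calls and has arbitrary output. There is a simplex with $k$ vertices and diameter at most $4\sigma\sqrt k$, and a point $\theta^*$ in it, such that $\|\widehat\theta-\theta^*\|^2\ge\sigma^2/61$ with probability at least $3/4$.*

*(b) Let $k,J\ge1$ and $n>k$. Consider any procedure that makes at most $kJ/4$ calls and outputs a convex combination of the answers. There is a polytope of dimension at most $k+1$ and diameter at most $3$, an oracle for it, and a point $\theta^*$ in it, such that*
$$\|\widehat\theta-\theta^*\|\ge\frac{9^{-J}}{2\sqrt{k+1}}$$
*with probability at least $1/2$.*

In part (a), least squares has risk at most $\sigma^2k/n$. Yet with $k/2$ calls, no estimator improves on the raw data by more than a constant factor.

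Part (b) shows that the logarithm is necessary. There $\mathrm{df}_n\le k+1$. Fix $A\ge1$, suppose that $\sigma_n\le(9A(k+1))^{-2}$, and take $J=\lfloor-\log_9(2A(k+1)\sigma_n)\rfloor$. Then an error below $A\sigma_n\sqrt{k+1}$ requires order $k\log(1/\sigma_n)$ calls, which matches Theorem 2. The restriction to convex combinations is forced whenever the output must be guaranteed to lie in $\Theta$, since the hull of the answers is itself a class consistent with them.

### 3.4 Comparison with conditional gradient and greedy approaches

Improvements on the Frank–Wolfe rate usually require geometric assumptions. On polytopes, variants of the method converge linearly, at a rate that depends on a facial condition number [14]. Garber [9] obtained a rate governed by the dimension of the optimal face under strict complementarity, after an initial phase that is polynomial in the inverse complementarity gap. He also showed that, for Frank–Wolfe methods, the dimension of the optimal face alone does not bound the number of calls. By (6) and Theorem 2, its *expectation* under the regression model does bound the number of calls made by the Gibbs sketch. On general convex sets, logarithmic dependence on the accuracy is available at a price that grows with the ambient dimension [15, 29].

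The closest results in spirit are those of Siegel and Xu [24] and Li and Siegel [17]. They bound the error of the orthogonal greedy algorithm by the entropy numbers of the class, and the number of calls in Corollary 2(b) has the exponent that their bounds suggest. That algorithm fits over a linear span, so its output need not lie in the class or approach $\theta^\dagger$. Its guarantees also use the global entropy, and so do not adapt to $f^*$.

Other methods achieve statistical dependence on the dimension through stronger access. Projected gradient methods converge quickly under restricted curvature [1], but they assume that projection onto the constraint set is available. For an explicit finite dictionary, Clarkson's reweighting method [7] needs few passes when solutions are sparse, but it inspects and reweights all violated constraints.

Our procedure is assembled from known parts. These are the center-of-gravity method [16, 21], its implementation by sampling [4], centroid cuts for log-concave weights [10], and annealing [13]. To our knowledge, the new elements are Lemma 1, the potential argument built on it, and the resulting bounds by the degrees of freedom.

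## 4 Proofs

We use two published facts.

**Fact 1** ([18, Lemmas 5.4 and 5.5]). If a real random variable $\xi$ has a log-concave density and standard deviation $\varsigma$, then $\mathbb P[\xi\le\mathbb E\xi]\ge1/e$ and the density is at most $1/\varsigma$. By Prékopa's theorem, this applies to every nonzero linear functional of a vector with a log-concave density.

**Fact 2** (Hargé [11]). If $u$ has a log-concave density with respect to $N(y,s^2I)$, then $\mathbb E\phi(u-\mathbb Eu)\le\mathbb E\phi(sz)$ for every convex $\phi$.

### 4.1 Proof of Theorem 1

Fix $y$ and write $G(s)=G(y,s)$. By (5), this function is nondecreasing. It grows at most linearly, since $M_\Theta$ is Lipschitz, so the integral in (8) is finite.

For a nonempty compact convex set $P\subseteq\Theta$, define the excess loss
$$\mathcal E(P):=M_\Theta(y)-M_P(y)=\tfrac12\mathrm{dist}(y,P)^2-\tfrac12\mathrm{dist}(y,\Theta)^2 .$$
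Every $\theta\in\Theta$ satisfies $\|\theta-\theta^\dagger\|^2\le\|y-\theta\|^2-\|y-\theta^\dagger\|^2$. Hence, for the final set $P$,
$$\|\widehat\theta-\theta^\dagger\|^2\le2\,\mathcal E(P). \tag{10}$$
Since $\langle y-u,\theta\rangle-\frac12\|\theta\|^2\le\frac12\|u-y\|^2$, we also have the weak duality bound
$$M_P(y)\le H_P(u):=h_P(u)+\tfrac12\|u-y\|^2\qquad\text{for all }u. \tag{11}$$

Under $\nu_{P,s}$, the vector $u$ has density proportional to $e^{-H_P(u)/s^2}$, and $t-h_P(u)$ is an independent exponential variable with mean $s^2$. The gradient $\nabla h_P(u)$ exists almost everywhere and maximizes $\langle u,\cdot\rangle$ over $P$. Define
$$\bar u:=\mathbb Eu,\qquad X:=u-\bar u,\qquad\bar\theta:=\mathbb E\nabla h_P(u)\in P,\qquad Q(P,s):=\mathbb E\langle X,\nabla h_P(u)\rangle .$$
For any Lipschitz vector field $\xi$, integration by parts gives
$$\mathbb E\langle\nabla h_P(u)+u-y,\ \xi(u)\rangle=s^2\,\mathbb E\,\mathrm{div}\,\xi(u). \tag{12}$$
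Apply this to constant fields and to $\xi(u)=u-\bar u$, and use $h_P(u)=\langle u,\nabla h_P(u)\rangle$. We obtain
$$y=\bar u+\bar\theta,\qquad\mathbb E\|X\|^2=ns^2-Q,\qquad\mathbb Eh_P(u)=\langle\bar u,\bar\theta\rangle+Q. \tag{13}$$
In particular, $Q/s^2$ is the variance deficit mentioned in Section 3.1.

Set $\bar M:=\langle y,\bar\theta\rangle-\frac12\|\bar\theta\|^2=\langle\bar u,\bar\theta\rangle+\frac12\|\bar\theta\|^2$. Then
$$\bar M\le M_P(y)\le\bar M+Q. \tag{14}$$
The first inequality holds because $\bar\theta\in P$. The second follows from (11) at $\bar u$, Jensen's inequality for $h_P$, and (13).

Our potential function is
$$\Psi(P,s):=-\log Z(P,s)-\frac{M_\Theta(y)}{s^2},\qquad Z(P,s):=\mathbb E\exp\Big(-\frac{h_P(y+sz)}{s^2}\Big).$$
It increases with $P$. The proof rests on three lemmas.

**Lemma 1 (Control of the variance deficit).** *For all $P$ and $s$, we have $4Q(P,s)\le G(14s)+\mathcal E(P)$.*

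**Lemma 2 (Control of one step).** *A growth step at temperature $s$ increases $\Psi(P,s)$ by at least $\log(4/3)$. At a cooling step, $\mathcal E(P)\le G(14s)+4s^2$.*

**Lemma 3 (Control of the temperature change).** *For all $P$ and $s$,*
$$-Q(P,s)\le s^3\,\partial_s\Psi(P,s)\le Q(P,s)+2\mathcal E(P).$$

Taking these as given, we bound the potential from above, then at the start, and then across each halving.

*Upper bound on the potential.* By dominated convergence, $\Psi(\Theta,s)\to0$ as $s\to\infty$. Since $\mathcal E(\Theta)=0$, Lemmas 3 and 1 give
$$\Psi(P,s)\le\Psi(\Theta,s)\le\frac14\int_s^\infty\frac{G(14r)}{r^3}\,dr=49\int_{14s}^\infty\Delta(y,r)\frac{dr}{r}. \tag{15}$$
By Lemma 2, there are therefore finitely many growth steps at each temperature, and the procedure stops. Its last step is a cooling step at temperature $\tau$, so Lemma 2 and (10) prove (9).

*Initial value.* For any $\theta\in\Theta$,
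$$\tfrac12\|y-\theta\|^2=\tfrac12\|y-g_0\|^2-\langle y-g_0,\theta-g_0\rangle+\tfrac12\|\theta-g_0\|^2 .$$
The point $g_1$ minimizes the linear term, and the last term lies in $[0,D^2/2]$. Hence $\mathcal E(\{g_1\})\le D^2/2$. For a singleton, a Gaussian integral gives $\Psi(\{g_1\},s)=-\mathcal E(\{g_1\})/s^2$. The initial temperature is at least $D$, so the initial potential is at least $-1/2$.

*Loss from halving.* Let $s_l=2^{L-l}\tau$ for $l=0,\dots,L$, and let $P_l$ be the set at the cooling step at temperature $s_l$. Put $\Gamma_l:=G(14s_l)+4s_l^2$. Lemma 2 gives $\mathcal E(P_l)\le\Gamma_l$. Lemma 1 then gives $Q(P_l,s)\le\Gamma_l/2$ for all $s\le s_l$. By Lemma 3,
$$\Psi(P_l,s_l)-\Psi(P_l,s_l/2)\le\frac52\,\Gamma_l\int_{s_l/2}^{s_l}\frac{ds}{s^3}\le\frac{4\Gamma_l}{s_l^2}\le16+c\int_{14s_l}^{28s_l}\Delta(y,r)\frac{dr}{r}.$$
The last step uses the monotonicity of $G$.

The intervals $(14s_l,28s_l)$ are disjoint. Let $m_+$ be the total number of growth steps. Summing all changes of the potential and applying (15) at $s=\tau$, we find
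$$m_+\log\frac43\le\frac12+16L+c\int_{14\tau}^\infty\Delta(y,r)\frac{dr}{r}.$$
Since $m=m_++L+3$, this proves (8). ∎

#### 4.1.1 Proof of Lemma 1

We compare the gradient of $h_P$ at $u$ with the projection of a dilated and perturbed point. Let
$$x:=y+2X+sz,\qquad p:=\Pi_P(x),\qquad a:=\nabla h_P(u)-\bar\theta,\qquad b:=p-\bar\theta .$$
The optimality conditions for $p$ and for $\nabla h_P(u)$ give, respectively,
$$\langle x-p,\ a-b\rangle\le0\qquad\text{and}\qquad\langle u,\ a-b\rangle\ge0 .$$
By (13), we have $x-p-u=X+sz-b$. Subtracting the two inequalities gives $\langle X+sz-b,\ a-b\rangle\le0$, which rearranges to
$$\langle X,a\rangle\le\langle a+X,b\rangle+s\langle z,b\rangle-s\langle z,a\rangle-\|b\|^2 .$$
Now take expectations. The left side becomes $Q$. Also $\mathbb E\langle z,a\rangle=0$ by independence, and $\mathbb E\langle z,b\rangle=\mathbb E\langle z,p\rangle$.

For the remaining term, note that $a+X=\nabla h_P(u)+u-y$. For fixed $z$, the vector $b$ is a Lipschitz function of $u$. So (12), followed by Stein's identity in $z$, gives
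$$\mathbb E\langle a+X,b\rangle=2s^2\,\mathbb E(\mathrm{div}\,\Pi_P)(x)=2s\,\mathbb E\langle z,p\rangle .$$
We conclude that $Q\le3s\,\mathbb E\langle z,p\rangle$.

Since $p=\nabla M_P(x)$, convexity gives $12s\langle z,p\rangle\le M_P(x+12sz)-M_P(x)$. Therefore
$$4Q\le\mathbb EM_P(y+2X+13sz)-\mathbb EM_P(x).$$
Jensen's inequality gives $\mathbb EM_P(x)\ge M_P(y)$. By Fact 2, the first term does not decrease when $X$ is replaced by an independent $N(0,s^2I)$ vector. Since $2^2+13^2\le14^2$ and $M_P\le M_\Theta$, that term is at most $\mathbb EM_\Theta(y+14sz)$. Hence
$$4Q\le\mathbb EM_\Theta(y+14sz)-M_P(y)=G(14s)+\mathcal E(P).\qquad∎$$

#### 4.1.2 Proof of Lemma 2

*Growth step.* Let $P'=\mathrm{conv}(P\cup\{g\})$ and $\ell(u,t)=t-\langle u,g\rangle$. The integral of (7) equals $s^2(2\pi s^2)^{n/2}Z(P,s)$. Since $h_{P'}=\max\{h_P,\langle\cdot,g\rangle\}$, it follows that
$$Z(P',s)/Z(P,s)=\nu_{P,s}[\ell\ge0].$$
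Let $\varsigma$ be the standard deviation of $\ell$. At the center we have $\ell\le0$, so $\mathbb E\ell\le\varsigma/10$. By Fact 1,
$$\nu_{P,s}[\ell<0]\ge\frac1e-\frac1{10}>\frac14 .$$
Thus $Z(P',s)\le\frac34Z(P,s)$, as claimed.

*Cooling step.* Here $h_\Theta(\widehat u)<\widehat t$. Now let $\ell(u,t)=t-\langle u,\bar\theta\rangle$, and put $v=\widehat u-\bar u$, so that $\widehat u-y=v-\bar\theta$. Applying (11) to $\Theta$ and (14) to $P$ gives
$$\mathcal E(P)\le\widehat t+\tfrac12\|v-\bar\theta\|^2-\bar M=\ell(\widehat u,\widehat t\,)+\tfrac12\|v\|^2 .$$
Because $\bar\theta\in P$, the variable $\ell$ is nonnegative. By (13), its mean is $Q+s^2$. A nonnegative variable with density at most $1/\varsigma$ has mean at least $\varsigma/2$. So Fact 1 shows that the standard deviation of $\ell$ is at most $2(Q+s^2)$, and hence $\ell(\widehat u,\widehat t\,)\le1.2\,(Q+s^2)$.

Fact 2 gives $\mathrm{Cov}(u)\preceq s^2I$, so $\|v\|\le s/10$. Combining these bounds with Lemma 1, and using $Q\ge0$ from (14), we get
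$$\mathcal E(P)\le2Q+2s^2\le\tfrac12G(14s)+\tfrac12\mathcal E(P)+2s^2 .$$
Rearranging proves the claim. ∎

#### 4.1.3 Proof of Lemma 3

Differentiating $Z(P,s)=(2\pi s^2)^{-n/2}\int e^{-H_P(u)/s^2}du$ gives
$$s^3\,\partial_s\log Z=2\,\mathbb EH_P(u)-ns^2 .$$
By (13), the right side equals
$$2\langle\bar u,\bar\theta\rangle+2Q+\|\bar\theta\|^2+(ns^2-Q)-ns^2=2\bar M+Q .$$
The ambient dimension has cancelled, and we are left with
$$s^3\,\partial_s\Psi=2\big(M_\Theta(y)-\bar M\big)-Q .$$
By (14), the difference $M_\Theta(y)-\bar M$ lies between $0$ and $\mathcal E(P)+Q$. ∎

### 4.2 Proofs of Theorem 2 and the corollaries

The following lemma relates the complexity measures. Its proof uses standard localization arguments of the kind found in [3, 6].

**Lemma 4.** *Let $\theta\in\Theta$.*

*(a) The map $s\mapsto\Delta(\theta,s)$ is nonincreasing, and $\Delta(\theta,s)\le\mathrm{df}(\theta,s)\le2\Delta(\theta,s)\le\mathrm{sdim}(\theta)$.*

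*(b) We have $\int_D^\infty\Delta(\theta,s)\,ds/s\le\Delta(\theta,D)+\frac12$.*

*(c) Under the model (2), $\mathbb E\Delta(y,s)\le\Delta(\theta^*,\max\{s,\sigma_n\})$.*

*(d) For every $y$, we have $\Delta(y,s)\le\Delta(\theta^\dagger,s)\le2\Delta(\theta,s)+\|\theta^\dagger-\theta\|^2/(2s^2)$.*

*(e) If $sW(\delta)\le\delta^2$ for some $\delta>0$, then $\mathrm{df}(\theta^*,s)\le1+3\delta^2/s^2$.*

*Proof.* Expanding $M_\Theta$ around $\pi=\Pi_\Theta(x)$ gives
$$G(x,s)=\mathbb E\max_{v\in\Theta-\pi}\Big\{s\langle z,v\rangle+\langle x-\pi,v\rangle-\tfrac12\|v\|^2\Big\}. \tag{16}$$
The middle term is nonpositive, and it vanishes when $x\in\Theta$.

(a) By (16), $\Delta(\theta,s)$ is the expected maximum of $\langle z,v\rangle-\frac12\|v\|^2$ over $(\Theta-\theta)/s$. These sets shrink as $s$ grows. They lie in the tangent cone $T$, over which the maximum is $\frac12\|\Pi_Tz\|^2$. The maximizer $v=(\Pi_\Theta(\theta+sz)-\theta)/s$ satisfies $\|v\|^2\le\langle z,v\rangle$ and $\mathbb E\langle z,v\rangle=\mathrm{df}(\theta,s)$. All the claims follow.

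(b) Let $\omega=\mathbb E\max_{v\in\Theta-\theta}\langle z,v\rangle$. By (16), $\Delta(\theta,s)\le\omega/s$ and $\Delta(\theta,D)\ge\omega/D-\frac12$. Integrate the first bound and apply the second.

(c) Let $r^2=\sigma_n^2+s^2$. Then
$$\mathbb EG(y,s)=r^2\Delta(\theta^*,r)-\sigma_n^2\Delta(\theta^*,\sigma_n)\le s^2\Delta(\theta^*,r),$$
where the inequality uses (a). One more application of (a) gives the claim.

(d) Dropping the middle term in (16) gives the first inequality. For the second, use
$$\tfrac12\|\theta'-\theta^\dagger\|^2\ge\tfrac14\|\theta'-\theta\|^2-\tfrac12\|\theta^\dagger-\theta\|^2\qquad\text{for }\theta'\in\Theta .$$
This yields $G(\theta^\dagger,s)\le\frac12G(\theta,2s)+\frac12\|\theta^\dagger-\theta\|^2$, and (a) completes the argument.

(e) Let $V$ be the random maximum in the definition of $W(\delta)$. For $v\in\Theta-\theta^*$, convexity gives $\langle z,v\rangle\le V\max\{1,\|v\|/\delta\}$. So the maximum in (16) at $x=\theta^*$ is at most $sV+s^2V^2/(2\delta^2)$. The Gaussian Poincaré inequality gives $\mathbb EV^2\le W(\delta)^2+\delta^2$. Hence $G(\theta^*,s)\le\frac32\delta^2+\frac12s^2$, and (a) applies. ∎

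Parts (a) and (b) show that, for $\theta\in\Theta$ and $r\le D$,
$$\int_r^\infty\Delta(\theta,s)\frac{ds}{s}\le\Delta(\theta,r)\log\frac{eD}{r}+\frac12. \tag{17}$$

*Proof of Theorem 2.* Take expectations in (8) and (9). By parts (a) and (c) of Lemma 4, $\mathbb E\Delta(y,s)$ is at most $\mathrm{df}_n$ for all $s$, and at most $\mathrm{df}(\theta^*,s)$ for $s\ge\sigma_n$. This proves the error bound and the first bound on $\mathbb E[m]$. The second follows from $\mathrm{df}\le2\Delta$ and (17) with $r=\sigma_n$. ∎

*Proof of Corollary 1.* Combine Theorem 1 with the first inequality in Lemma 4(d). Then apply (17) and Lemma 4(a) at $\theta^\dagger$. ∎

*Proof of Corollary 2.* Part (a) follows from Theorem 2, the bound (4), and Lemma 4(e).

For part (b), Dudley's entropy integral gives $W(\delta)\le C\delta^{1-\alpha/2}$. Lemma 4(e) with $\delta=(Cs)^{2/(2+\alpha)}$ then gives
$$\mathrm{df}(\theta^*,s)\le1+C's^{-2\alpha/(2+\alpha)}.$$
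Insert this into (4) and Theorem 2, using Lemma 4(a) and (b) for the range $s\ge1$.

Part (c) follows from Theorem 1, Lemma 4(d) with $\theta=\theta^*$, and (17). ∎

## 5 Discussion

We have shown that the link between sketch dimension and statistical dimension, found in [28] for kernels, holds for every compact convex class. It also holds locally, with the degrees of freedom at the true regression function in place of a worst-case dimension. The price of this generality is that the rows of the sketch must be chosen sequentially and from the data.

The results have three limits. First, our benchmark is least squares, which is not minimax optimal over every convex class; Neykov [22] gives evidence that efficient minimax estimation is impossible in general. Second, the instance-wise lower bound covers polytopes only, and curved classes may admit faster methods. Third, the theorems count oracle calls. The remaining work consists of log-concave sampling, which we have neither optimized nor implemented.

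Two questions seem natural. One is whether a center that can be computed without sampling gives the same guarantee. The other is whether the logarithm can be removed for all classes when the estimate is allowed to leave $\mathcal F$.

## Appendix A: Computing a center

Let $P=\mathrm{conv}\{g_1,\dots,g_k\}$, let $V$ be the span of the vectors $g_j-g_1$, and put $t'=t-\langle u,g_1\rangle$. In the variables $(u,t')$, the density (7) is proportional to
$$\exp\Big(-\frac{t'+\frac12\|u-(y-g_1)\|^2}{s^2}\Big)\,\mathbf 1\Big\{t'\ge\max_j\langle u,g_j-g_1\rangle\Big\}.$$
The component of $u$ orthogonal to $V$ is therefore an independent Gaussian with known mean. What remains is an explicit log-concave density on $V\times\mathbb R$, a space of dimension at most $k\le m$.

The average of $B$ independent draws from this density has expected squared Mahalanobis distance at most $k/B$ from its mean. By Markov's inequality, $B\ge100k/\eta$ draws produce a center with probability at least $1-\eta$. Polynomial-time samplers for log-concave densities [18] apply to this task, and they make no calls to the oracle for $\Theta$.

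## Appendix B: Proofs of the lower bounds

### B.1 Proof of Theorem 3

Let $\varepsilon=\sigma_nN^{-5}$, and let $F$ be the face in Example 2. If $\dim F=k$ and $m\le k/2$, then $\theta^\dagger$ lies within $\varepsilon$ of $\mathrm{aff}\,S$ for some set $S$ of at most $k/2$ vertices.

Fix a face $F_0$ of dimension $k\ge2$ and such a set $S$. The projection of $y$ onto $\mathrm{aff}\,F_0$ is a $k$-dimensional Gaussian with covariance $\sigma_n^2I$, and it equals $\theta^\dagger$ when $F=F_0$. The projection of $\mathrm{aff}\,S$ onto $\mathrm{aff}\,F_0$ has codimension at least $k/2+1$. Bounding the Gaussian density in each normal coordinate gives
$$\mathbb P\big[F=F_0,\ \mathrm{dist}(\theta^\dagger,\mathrm{aff}\,S)\le\varepsilon\big]\le(\varepsilon/\sigma_n)^{k/2+1}.$$
There are at most $N^{k+1}$ faces $F_0$ and at most $N^{k/2}$ sets $S$. Hence
$$\mathbb P[\dim F=k,\ m\le k/2]\le N^{-k-4}\le2^{-k-4}.$$
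For $k\le1$ this event is empty, since $m\ge1$. By (6),
$$\mathbb E[m]\ge\frac{\mathrm{df}_n}{2}-\sum_k\frac k2\,2^{-k-4}\ge\frac{\mathrm{df}_n}{2}-\frac1{16}.$$
Together with $m\ge1$, this gives $\mathbb E[m]\ge(1+\mathrm{df}_n)/4$.

For the upper bound, Lemma 4 gives $\Delta(y,s)\le\frac12\mathrm{sdim}(\theta^\dagger)\le N/2$. With $\tau=\varepsilon/(15\sqrt N)$, the bound (9) therefore guarantees accuracy $\varepsilon$ for every $y$. Theorem 2 bounds the expected number of calls. ∎

### B.2 Proof of Theorem 4(a)

Draw vertices $v_1,\dots,v_k$ independently from $N(0,k\sigma_n^2I)$, and let $\theta^*$ be their average. The oracle returns a maximizing vertex. Condition on the internal randomness of the procedure, and assume without loss of generality that it makes exactly $k/2$ calls.

For a fixed sequence $\mathbf j$ of $k/2$ indices, let $\widehat\theta_{\mathbf j}$ be the output when the answers are the corresponding vertices. It is a function of $y$ and those vertices. Given the vertices in $\mathbf j$, the vector $\theta^*$ is Gaussian with covariance $a\sigma_n^2I$ for some $a\ge1/2$. Given $y$ as well, it is Gaussian with covariance $\kappa\sigma_n^2I$, where $\kappa=a/(1+a)\ge1/3$.

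A ball of radius $r$ in $\mathbb R^n$ has volume at most $(2\pi er^2/n)^{n/2}$. Bounding the conditional density by its maximum therefore gives
$$\mathbb P\big[\|\widehat\theta_{\mathbf j}-\theta^*\|^2\le e^{-3}\kappa\sigma^2\big]\le e^{-n}.$$
The actual output equals $\widehat\theta_{\mathbf j}$ for one of $k^{k/2}$ sequences. So its squared error is below $\sigma^2/61$ with probability at most $k^{k/2}e^{-n}\le1/8$.

Moreover, $\max_j\|v_j\|>2\sigma\sqrt k$ has probability at most $ke^{-n/2}\le1/8$. Some realization of the vertices thus has both required properties. ∎

### B.3 Proof of Theorem 4(b)

We adapt the string-guessing argument of Braun, Guzmán and Pokutta [5], which builds on [20]. We use coordinates $0,1,\dots,k$.

*Construction.* Give the interval $[0,1]$ level $0$. An interval of level $l<J$ has two children of level $l+1$, namely its left and right closed thirds. For each $i\in\{1,\dots,k\}$, associate with an interval $[a,b]$ of level $l$ the two *candidates*
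$$3^{-l}(e_i-b\,e_0)\qquad\text{and}\qquad3^{-l}(a\,e_0-e_i).$$
For each $i$, choose a path from level $0$ to level $J$ using $J$ independent fair coins. Call the candidates on this path *present*. Let $\Theta$ be the convex hull of the present candidates and the origin, and let $\theta^*=0$. The diameter is at most $3$, and $y$ is independent of the coins.

Given a query $u$, list all candidates and the origin in decreasing order of inner product with $u$. Break ties by a fixed rule that puts lower levels first and the origin last. The oracle returns the first item that is present or is the origin.

*The origin must be found.* Let $c_i$ be the midpoint of the last interval on path $i$, and let $u^*=e_0+\sum_ic_ie_i$. Then $\|u^*\|\le\sqrt{k+1}$, and every present candidate has inner product at most $-9^{-J}/2$ with $u^*$. Unless the origin is among the answers, the output therefore has norm at least $9^{-J}/(2\sqrt{k+1})$.

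*A property of the list.* Fix $i$ and an interval $I$ of level $l<J$ with midpoint $\gamma$. Put $x=|u_i-\gamma u_0|$. The largest inner product among the candidates of the two children of $I$ is
$$3^{-l-1}\Big(x+\tfrac13\,3^{-l}|u_0|-\tfrac16\,3^{-l}u_0\Big)\ \ge\ 3^{-l-1}\Big(x+\tfrac16\,3^{-l}|u_0|\Big)\ \ge\ 0 .$$
A candidate of any deeper descendant of $I$ has inner product at most $3^{-l-2}(x+\frac12\,3^{-l}|u_0|)$, which is no larger. Hence some candidate of a child of $I$ precedes both the origin and all candidates of deeper descendants of $I$.

*Counting coins.* Simulate the oracle by scanning the list and revealing coins only when they are needed. By the property above, whenever the scan meets a candidate whose status is unknown, that candidate belongs to a child of the deepest revealed interval on its path. One fresh coin decides its status, and with probability $1/2$ it is present and the scan stops. Each call thus reveals at most two coins in expectation.

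The same property shows that the scan reaches the origin only after all $kJ$ coins have been revealed. By Markov's inequality, this happens within $kJ/4$ calls with probability at most $1/2$. Averaging over the coins yields a fixed polytope for which the claim holds. ∎

## References

[1] A. Agarwal, S. Negahban and M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 2012.

[2] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[3] P. C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.*, 2018.

[4] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.

[5] G. Braun, C. Guzmán and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inform. Theory*, 2017.

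[6] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[8] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

[9] D. Garber. Revisiting Frank–Wolfe for polytopes: strict complementarity and sparsity. *NeurIPS*, 2020. arXiv:2006.00558.

[10] R. Gilad-Bachrach, A. Navot and N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.

[11] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields*, 2004.

[12] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[13] A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 2006.

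[14] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. *NeurIPS*, 2015.

[15] Y. T. Lee, A. Sidford and S. C.-W. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.

[16] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 1965.

[17] Y. Li and J. W. Siegel. Entropy-based convergence rates of greedy algorithms. *Math. Models Methods Appl. Sci.*, 2024. arXiv:2304.13332.

[18] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[19] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.

[20] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] D. J. Newman. Location of the maximum on unimodal surfaces. *J. ACM*, 1965.

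[22] M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.

[23] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

[24] J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inform. Theory*, 2022.

[25] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.

[26] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.

[27] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

[28] Y. Yang, M. Pilanci and M. J. Wainwright. Randomized sketches for kernels: fast and optimal non-parametric regression. *Ann. Statist.*, 2017. arXiv:1501.06195.

[29] Logarithmic oracle complexity for convex minimization with linear oracles. Preprint, arXiv:2612.41315.
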